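\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[T1]{fontenc}
\usepackage{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{ex}[theorem]{Example}

\newcommand{\V}{\mathbb{V}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathscr{A}}
\newcommand{\Rs}{\mathscr{R}}
\newcommand{\Lp}{\mathrm{L}}
\newcommand{\Cn}{\mathrm{C}}
\newcommand{\jb}[1]{\langle #1\rangle}
\newcommand{\step}[2]{\par\medskip\noindent\textbf{STEP-#1:} \emph{#2}}

\begin{document}

\title[A minimal time for sublinear heat hemivariational inequalities]{A Worst-Case Minimal Time for the Approximate Controllability of Heat Hemivariational Inequalities with Sublinear Nonlocal Terms}
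\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the Dirichlet heat equation in $\Lp^2(\Omega)$, controlled from a non-dense open set $\omega$ and perturbed by the Clarke subdifferential of a potential that may be nonlocal in space and may depend on time. The domain is bounded and smooth, and its boundary has no contact of infinite order with its tangents. The perturbation is sublinear, of size at most $C\|q\|/\log^{\alpha}\|q\|$ for large $\|q\|$, where $\alpha>0$. Let $L$ be the geometric control time of the \emph{wave} equation, and assume that it is the same for $\omega$ and $\overline\omega$, as it always is in dimension one. We prove that the worst-case minimal time of approximate controllability is
\[
\frac{L^2}{16}\log\Big(1+\frac1{2\alpha}\Big).
\]
In any longer time, the reachable set is dense for every such perturbation. In any shorter time, it is nowhere dense for some such perturbation, which can be taken globally Lipschitz. For time-independent potentials we obtain a smaller, but still positive, lower bound. In particular, the Gramian condition (R) in a recent theorem of Jindal, Arora and Mohan cannot be dropped, and we obtain controllability in a setting where it fails.
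\end{abstract}

\maketitle

\section{Introduction}

\subsection{Literature survey}
An evolution hemivariational inequality couples a linear equation with the Clarke subdifferential of a locally Lipschitz potential \cite{MOS}. A basic question is whether approximate controllability of the linear part survives this coupling. For abstract semilinear equations, the question goes back at least to Naito and Seidman \cite{NS}.

Jindal, Arora and Mohan \cite[Theorem 4.7]{JAM} give an affirmative answer for subdifferentials of arbitrary sublinear growth, which is their hypothesis (F2)$'$. Besides compactness of the solution family $\Rs(t)$, they assume the following condition of Pinaud and Henr\'iquez \cite{PH} on the time interval $[0,a]$:
\begin{equation}\tag{R}
\sup_{0\le t\le a}\|R(t)R(a)^{-1}\|_{\mathcal L(\operatorname{Im}R(a),\V)}<\infty,
\qquad R(t)=\int_0^t\Rs(t-\tau)BB^*\Rs(a-\tau)^*\,d\tau .
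\end{equation}
Here $\V$ is the state space. They verify (R) in examples where the control operator $B$ is diagonal in an eigenbasis of the generator. For the heat equation controlled from a non-dense open set, however, (R) is false (Corollary \ref{C:R}). This suggests the question that we study: \emph{which sublinear perturbations does the locally controlled heat equation tolerate?}

For nonlinearities acting pointwise, neither the time nor the position of the control region matters. Fabre, Puel and Zuazua \cite{FPZ} proved approximate controllability for globally Lipschitz nonlinearities, and Fern\'andez-Cara and Zuazua \cite{FZ} allowed slightly superlinear ones. See \cite{X1,X2} for recent progress on null controllability in the superlinear range. These results do not cover the potentials of \cite{JAM}, which are functionals on the state space.

Much less is known for nonlocal terms; see the survey \cite{CCEM}. Analytic linear kernels were treated in \cite{FLZ}. For time-independent linear kernels, null controllability holds under the Fattorini--Hautus test; see \cite[Section 5.1]{Ol} and the references there. An example of P.~G\'erard, reported in \cite[Section 5]{BHS}, shows that a bounded kernel can destroy unique continuation. That perturbation has linear growth, so it does not decide the sublinear case.

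Positive minimal times are known for the null controllability of parabolic equations with pointwise controls \cite{Do} or degenerate diffusion \cite{BCG,BHT}. The length of the longest ray avoiding the control region occurs in Miller's upper bound for the cost of fast controls \cite{Mi}. We know of no earlier result in which this length determines a minimal time for a perturbation of the ordinary heat equation.

\subsection{The model problem}
Throughout, $\Omega\subset\R^n$, $n\ge1$, is a bounded connected open set whose boundary is smooth and has no contact of infinite order with its tangent lines. Intervals and domains with analytic boundary are examples. The control region $\omega$ is a nonempty relatively open subset of $\overline\Omega$ with $\overline\omega\ne\overline\Omega$.

Let $I=[0,a]$, and let $\V=\Lp^2(\Omega,\R)$ have norm $\|\cdot\|$ and inner product $(\cdot,\cdot)$. Let $\A$ be the Dirichlet Laplacian, let $B=B^*$ be multiplication by $\mathbf 1_\omega$, and let $H\in\mathcal L(\V)$. As in \cite{JAM}, we study the inequality
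\[
(-q'(t)+\A q(t)+Bu(t),v)+\F^0(t,q(t);H^*v)\ge0\quad\text{for all }v\in\V
\]
through the inclusion
\begin{equation}\label{P}
\begin{cases}
q'(t)\in\A q(t)+H\partial\F(t,q(t))+Bu(t),& t\in I,\\
q(0)\in q_0+h(q).
\end{cases}
\end{equation}
Here $u\in\Lp^2(I,\V)$, and $\F^0$ and $\partial\F$ denote the Clarke directional derivative and subdifferential. For $\alpha>0$, put
\[
g(r)=g_\alpha(r)=\frac{r+e^{1+\alpha}}{\log^\alpha(r+e^{1+\alpha})},\qquad r\ge0 .
\]
We use the following hypotheses.
\begin{itemize}
\item[(F1)] The potential $\F:I\times\V\to\R$ is measurable in $t$ and locally Lipschitz in the second variable.
\item[(F$_\alpha$)] There is $C_\F$ such that $\|f\|\le C_\F\, g_\alpha(\|x\|)$ for a.e.\ $t$, all $x\in\V$ and all $f\in\partial\F(t,x)$.
\item[(H)] The multimap $h:\Cn(I,\V)\multimap\V$ has nonempty closed convex values and a closed graph, and sends bounded sets to relatively compact sets. All its values lie in a fixed ball $\{\|z\|\le N_h\}$.
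\end{itemize}
Hypothesis (F$_\alpha$) implies (F2)$'$, and (H) collects (H2), (H3) and (H6) of \cite{JAM}. The Cauchy problem is the case $h\equiv\{0\}$.

By a \emph{ray} we mean a generalized geodesic of $\overline\Omega$ with unit speed: it is straight inside $\Omega$, and reflects or glides at the boundary. For $S\subset\overline\Omega$, let $L(S)$ be the supremum of the lengths of ray segments that do not meet $S$. Then $0<L(\overline\omega)\le L(\omega)\le\infty$, and $L(\omega)<\infty$ is the geometric control condition of \cite{BLR}. Define
\[
T_\alpha(L)=\frac{L^2}{16}\log\Big(1+\frac1{2\alpha}\Big),\qquad
\widetilde T_\alpha(L)=\frac{L^2}{24}\log\Big(1+\frac3{4\alpha}\Big)\le T_\alpha(L).
\]
We prove the following results.
\begin{enumerate}
\item If $a>T_\alpha(L(\omega))$, then every problem \eqref{P} satisfying (F1), (F$_\alpha$) and (H) is approximately controllable, however large $C_\F$ is (Theorem \ref{T:pos}).
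\item If $a<T_\alpha(L(\overline\omega))$ and $H$ is the identity, then there is a potential satisfying (F1) and (F$_\alpha$) for which the reachable set from every $q_0$ is nowhere dense. Its gradient is globally Lipschitz, and $C_\F$ can be arbitrarily small (Theorem \ref{T:neg}).
\item If $a<\widetilde T_\alpha(L(\overline\omega))$, then the potential in (2) can be taken independent of time.
\end{enumerate}
Thus $T_\alpha(L(\omega))$ is the exact minimal time for the class (F$_\alpha$) whenever $L(\omega)=L(\overline\omega)$.

\subsection{Novelties, difficulties and approaches}
The following informal computation explains the formula and guides both proofs. Consider a wave packet with frequency $\xi$ and envelope $e^{-b\sigma^2}$, where $\sigma$ is arc length along a ray. Under the heat flow its frequency decreases at the rate $\xi'=-4b\xi$. If the ray avoids $\omega$ for $|\sigma|\le d$, then a perturbation of relative size $\xi e^{-bd^2}$ can hide the packet from $\omega$.

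Suppose that the initial frequency is $e^\lambda$. The norm of the packet then changes by a factor of roughly $\exp(e^{2\lambda})$. At this amplitude, (F$_\alpha$) allows perturbations of relative size $e^{-2\alpha\lambda}$. Equating the two sizes and writing $\xi=e^{\lambda m}$, we find
\[
m'=-\frac4{d^2}(m+2\alpha),\qquad m(0)=1 .
\]
The high frequencies are used up when $m=0$, which happens at time $T_\alpha(2d)$.

\begin{itemize}
\item[(1)] For the positive result, nonlocality forces us to use weights that depend on time only. We lift the adjoint state $\varphi$ to $B\cos(\sigma\sqrt{-\A})\varphi$, which solves a heat equation in the single space variable $\sigma$. We prove a Carleman estimate for the lift with a weight modelled on $m$. Wave observability then removes $\sigma$ without any loss in the time. The passage between waves and heat is a form of transmutation \cite{Mi,EZ}. The Carleman computation and the duality argument follow the pattern of \cite{FI}, and Gaussian spatial weights also appear in \cite{DE}. The new ingredient is the time dependence of the weight. As in \cite{JAM}, the fixed point is sought among selections.

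\item[(2)] For the negative result, we construct exact solutions of the heat equation that keep a narrow Gaussian envelope throughout $I$. We estimate them with the wave representation of spectral multipliers \cite{CGT}. One potential must defeat controls of every size, so it has to act on infinitely many of these solutions at once. This is possible because their Fourier coefficients all have the same pattern of signs.
\end{itemize}

\subsection{Organization of the paper}
Section \ref{S2} states the known results that we use. Sections \ref{S3} and \ref{S4} prove the positive and the negative result, respectively. Section \ref{S5} gives consequences and examples, and Section \ref{S6} lists what remains open.

\section{Preliminaries}\label{S2}

\subsection{Notation}
Let $\Rs(t)=e^{t\A}$ and $\Lambda=\sqrt{-\A}$. Let $(v_j)$ be a real orthonormal basis with $\Lambda v_j=\mu_jv_j$. We write $\|\cdot\|_2$ for the norm of $\Lp^2(I,\V)$. We put $\jb z=(1+|z|^2)^{1/2}$ for numbers and $\jb x=(1+\|x\|^2)^{1/2}$ for $x\in\V$. Positive constants $c,C$ are independent of the large parameter $\lambda$, while $C_\lambda$ may depend on it.

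Differentiation gives $0<g'(r)\le\min\{1,g(r)/r\}$ and $|g''(r)|\le C/(1+r)$. In particular, $g$ increases and $g(r)/r$ decreases. We shall use
\begin{equation}\label{g}
g(r)\le g(\rho)\max\{1,r/\rho\}\quad(\rho>0),\qquad \sqrt r\le Cg(r).
\end{equation}

\subsection{Wave and heat equations}
We use three classical results.
\begin{itemize}
\item[(P1)] \emph{Wave observability} \cite{BLR,LLTT}. If $2d>L(\omega)$, then
\[
\|x\|^2\le C\int_0^d\|B\cos(\sigma\Lambda)x\|^2\,d\sigma\quad\text{for all }x\in\V .
\]
This is the usual inequality on $(-d,d)$, applied to a solution that is even in time.
\item[(P2)] \emph{Heat observability} \cite{LR,FI}. For every $\delta>0$ there is $C$ such that
\[
\|\Rs(\delta)x\|^2\le C\int_0^\delta\|B\Rs(\tau)x\|^2\,d\tau\quad\text{for all }x\in\V .
\]
In particular, the linear equation is approximately controllable in every time.
\item[(P3)] \emph{Propagation of singularities} \cite{MS}, \cite[Chapter 24]{Ho}. A ray is determined by its initial position and direction, and depends continuously on them, uniformly on bounded time intervals. Let $w$ be a distribution with compact support in $\Omega$. Then $\cos(\sigma\Lambda)w$ is smooth up to the boundary near $(\sigma,s)\in\R\times\overline\Omega$, unless $s$ is the position at time $\sigma$ or $-\sigma$ of a ray issued from the wave front set of $w$.
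\end{itemize}

\subsection{The differential inclusion}
For $q\in\Cn(I,\V)$, let
\[
S_{\partial\F}(q)=\{f\in\Lp^2(I,\V): f(t)\in\partial\F(t,q(t))\text{ for a.e. }t\}.
\]
Under (F1) and (F$_\alpha$), this set is nonempty, convex and weakly compact. Moreover, if $q_k\to q$ uniformly, $f_k\in S_{\partial\F}(q_k)$ and $f_k\rightharpoonup f$, then $f\in S_{\partial\F}(q)$. See \cite[Chapter 3 and Lemma 5.3]{MOS}.

\begin{definition}
A \emph{mild solution} of \eqref{P} is a function $q\in\Cn(I,\V)$ such that
\[
q(t)=\Rs(t)(q_0+z)+\int_0^t\Rs(t-\tau)\big(Hf(\tau)+Bu(\tau)\big)\,d\tau,\qquad t\in I,
\]
for some $z\in h(q)$ and $f\in S_{\partial\F}(q)$. The \emph{reachable set} $\mathcal K_a(q_0)$ consists of the values $q(a)$ of all mild solutions, for all $u\in\Lp^2(I,\V)$. The problem is \emph{approximately controllable} on $I$ if $\mathcal K_a(q_0)$ is dense for every $q_0$.
\end{definition}

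We recall that $f\mapsto\int_0^{\,\cdot}\Rs(\cdot-\tau)f(\tau)\,d\tau$ is compact from $\Lp^2(I,\V)$ to $\Cn(I,\V)$. We also use Glicksberg's theorem \cite{Gl}. It states that a multimap of a nonempty compact convex subset of a Hausdorff locally convex space into itself has a fixed point, provided that it has a closed graph and nonempty convex values.

\section{Approximate Controllability Beyond the Minimal Time}\label{S3}

The main step is an observability inequality whose weights depend only on time.

\begin{proposition}\label{P:obs}
Let $a>T_\alpha(L(\omega))$ and $\kappa>0$. There are a continuous function $\rho:I\to[1,\infty)$ and $C_\kappa>0$ with the following property. Every mild solution of $\varphi'=\A\varphi+\psi$, with $\varphi(0)\in\V$ and $\psi\in\Lp^2(I,\V)$, satisfies
\begin{equation}\label{obs}
\|g(\rho)\varphi\|_2^2+\|\varphi(a)\|^2\le\kappa^2\big(\|\rho\psi\|_2^2+\|\varphi(0)\|^2\big)+C_\kappa\|B\varphi\|_2^2 .
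\end{equation}
\end{proposition}

\begin{proof}
By density, we may assume that $\varphi$ is smooth in the time variable $\tau$ and takes values in the span of finitely many $v_j$.

\step{I}{Choice of the weights.}
Fix $L(\omega)/2<d<d_1<D$ with $a>T_\alpha(2D)$. Put
\[
m_0(\tau)=(1+2\alpha)e^{-4\tau/D^2}-2\alpha,\qquad \beta_0=\frac{m_0+2\alpha}{D^2}=-\frac{m_0'}4>0 .
\]
Then $m_0(0)=1$ and $m_0(a)<0$. For small $\delta>0$, choose a smooth function $\beta$ with $0\le\beta\le\beta_0$, such that $\beta=0$ on $[0,\delta]$ and $\beta=\beta_0$ on $[2\delta,a]$. Set
\[
m(\tau)=1+\delta\tau-4\int_0^\tau\beta .
\]
We have $0\le m-m_0\le C\delta$, with $C$ independent of $\delta$. We may therefore fix $\delta<a/4$ so that
\begin{equation}\label{m}
m'+4\beta=\delta,\qquad m-\beta D^2\ge-2\alpha,\qquad m\ge\tfrac12\text{ on }[0,2\delta],\qquad m\le0\text{ on }[a-2\delta,a].
\end{equation}
For large $\lambda$ and $0\le\sigma\le d_1$, define
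\[
N(\tau)=e^{2\lambda m(\tau)},\qquad \ell(\tau)=\int_0^\tau N,\qquad
\phi(\tau,\sigma)=\ell(\tau)-\lambda+\lambda\beta(\tau)(\sigma^2-2D\sigma),
\]
and
\[
\rho_0=e^{\phi(\cdot,0)}=e^{\ell-\lambda},\qquad \rho_1=e^{\phi(\cdot,d)},\qquad \rho=1+\rho_0 .
\]
The function $\phi$ is nonincreasing in $\sigma$, and $e^{-\lambda\beta D^2}\rho_0\le\rho_1\le\rho_0$. We claim that
\begin{equation}\label{compare}
g(\rho)\le C\sqrt N\rho_1\ \text{ on }I,\qquad g(\rho)\le Ce^{-2\alpha\lambda}\rho_0\ \text{ on }[\delta,a].
\end{equation}
On $[0,\delta]$ we have $\beta=0$ and $m\ge1$. Hence $\sqrt N\rho_1\ge e^\ell\ge\rho/2\ge c\,g(\rho)$ there. On $[\delta,a]$ we have $\log\rho_0\ge\delta e^{2\lambda}-\lambda$, which gives the second inequality. By \eqref{m}, $\sqrt N\rho_1\ge e^{-2\alpha\lambda}\rho_0$, so the first inequality holds on $[\delta,a]$ as well.

\step{II}{A Carleman estimate in one space variable.}
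Let $W:I\times[0,d_1]\to\V$ be smooth. Suppose that $W$ vanishes near $\tau=0$, near $\tau=a$ and near $\sigma=d_1$, and that $W_\sigma(\tau,0)=0$. We show that
\begin{equation}\label{carl}
\lambda\iint(N+\lambda^2)e^{2\phi}\|W\|^2\le C\iint e^{2\phi}\|W_\tau-W_{\sigma\sigma}\|^2+C_\lambda\int_I\|W(\tau,0)\|^2\,d\tau .
\end{equation}
Put $Z=e^\phi W$, $b=\lambda\beta$ and $U=\phi_\tau+\phi_\sigma^2$. Since $\phi_{\sigma\sigma}=2b$, we have $e^\phi(W_\tau-W_{\sigma\sigma})=P_1Z+P_2Z$, where
\[
P_1Z=-Z_{\sigma\sigma}-UZ,\qquad P_2Z=Z_\tau+2\phi_\sigma Z_\sigma+2bZ .
\]
Write $\equiv$ for equality up to terms bounded by $C_\lambda\int_I\|W(\tau,0)\|^2d\tau$. At $\sigma=0$ we have $Z_\sigma=\phi_\sigma Z$, and hence
\[
2\int_I(Z_\sigma,Z_\tau)\big|_{\sigma=0}\,d\tau=-\int_I\phi_{\sigma\tau}\|Z\|^2\big|_{\sigma=0}\,d\tau\equiv0 .
\]
The other boundary terms below contain only $Z$ and $Z_\sigma$, so they too are $\equiv0$. Integration by parts gives
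\begin{align*}
2\iint(P_1Z,P_2Z)&\equiv\iint 8b\|Z_\sigma\|^2+(U_\tau+2\phi_\sigma U_\sigma)\|Z\|^2,\\
\iint8b\|Z_\sigma\|^2&\equiv\iint(P_1Z,8bZ)+8bU\|Z\|^2 .
\end{align*}
Since $\|P_1Z\|^2+(P_1Z,8bZ)\ge-16b^2\|Z\|^2$, it follows that
\[
\iint\|P_1Z+P_2Z\|^2\ge\iint\Theta\|Z\|^2-C_\lambda\int_I\|W(\tau,0)\|^2\,d\tau,
\]
where $\Theta=8bU+U_\tau+2\phi_\sigma U_\sigma-16b^2$. Now
\[
U=N+\lambda\beta'(\sigma^2-2D\sigma)+4\lambda^2\beta^2(D-\sigma)^2,
\]
and therefore
\[
\Theta=2\lambda(m'+4\beta)N+64\lambda^3\beta^3(D-\sigma)^2+O(\lambda^2).
\]
Here $m'+4\beta=\delta$ and $D-\sigma\ge D-d_1$. Moreover, $N\ge e^\lambda$ on $[0,2\delta]$ and $\beta\ge c$ on $[2\delta,a]$. Thus $\Theta\ge c\lambda(N+\lambda^2)$ for large $\lambda$, which proves \eqref{carl}.

\step{III}{Removal of the variable $\sigma$.}
Suppose first that $\varphi$ vanishes near $0$ and $a$. Let $\zeta$ be a smooth function equal to $1$ on $[0,d]$ and to $0$ near $d_1$. Apply \eqref{carl} to
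\[
W(\tau,\sigma)=\zeta(\sigma)B\cos(\sigma\Lambda)\varphi(\tau).
\]
We have $W(\tau,0)=B\varphi(\tau)$, $W_\sigma(\tau,0)=0$ and
\[
W_\tau-W_{\sigma\sigma}=\zeta B\cos(\sigma\Lambda)\psi+2\zeta'B\sin(\sigma\Lambda)\Lambda\varphi-\zeta''B\cos(\sigma\Lambda)\varphi .
\]
The weight $e^\phi$ is at least $\rho_1$ for $\sigma\le d$, at most $\rho_1$ for $\sigma\ge d$, and at most $\rho_0$ everywhere. Using (P1) on the left of \eqref{carl}, we obtain
\[
\lambda\int_I(N+\lambda^2)\rho_1^2\|\varphi\|^2\le C\|\rho_0\psi\|_2^2+C\int_I\rho_1^2\big(\|\Lambda\varphi\|^2+\|\varphi\|^2\big)+C_\lambda\|B\varphi\|_2^2 .
\]
Since $\rho_1'/\rho_1=N+O(\lambda)$, the energy identity gives
\[
\int_I\rho_1^2\|\Lambda\varphi\|^2=\int_I\rho_1^2(\psi,\varphi)+\int_I\rho_1\rho_1'\|\varphi\|^2
\le\|\rho_0\psi\|_2^2+C\int_I(N+\lambda)\rho_1^2\|\varphi\|^2 .
\]
For large $\lambda$, the terms containing $\rho_1^2\|\varphi\|^2$ are absorbed on the left. By \eqref{compare},
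\begin{equation}\label{inner}
\lambda\|g(\rho)\varphi\|_2^2\le C\|\rho_0\psi\|_2^2+C_\lambda\|B\varphi\|_2^2 .
\end{equation}

\step{IV}{The ends of the time interval.}
Let $\varphi$ now be arbitrary, and put $\mathcal E=\|\rho\psi\|_2^2+\|\varphi(0)\|^2$. Then
\begin{equation}\label{ends}
\sup_I\|\varphi\|^2\le C\mathcal E,\qquad
\rho(a)^2\sup_{[a-\delta,a]}\|\varphi\|^2\le C\mathcal E+C_\lambda\|B\varphi\|_2^2 .
\end{equation}
The first bound follows from Duhamel's formula and $\rho\ge1$. For the second, note that $N\le1$ on $[a-2\delta,a]$, so $\rho$ is comparable to $\rho(a)$ there. On this interval, $\varphi(\tau)$ differs from $\Rs(\tau-a+2\delta)\varphi(a-2\delta)$ by at most $C\|\rho\psi\|_2/\rho(a)$. It remains to apply (P2) to this free solution.

Choose a smooth function $\vartheta:I\to[0,1]$ that vanishes near $0$ and $a$ and equals $1$ on $[e^{-2\lambda},a-\delta]$. We may require $|\vartheta'|\le Ce^{2\lambda}$ on $[0,e^{-2\lambda}]$ and $|\vartheta'|\le C$ on $[a-\delta,a]$. On $[0,e^{-2\lambda}]$ we have $\ell\le2$, so $\rho_0\le Ce^{-\lambda}$. The integral of $(\rho_0\vartheta')^2$ over this interval is therefore at most $C$. Applying \eqref{inner} to $\vartheta\varphi$ and using \eqref{ends}, we get
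\[
\|g(\rho)\vartheta\varphi\|_2^2\le C\lambda^{-1}\mathcal E+C_\lambda\|B\varphi\|_2^2 .
\]
On the two remaining intervals we use \eqref{ends} and \eqref{compare} directly. Altogether,
\[
\|g(\rho)\varphi\|_2^2+\|\varphi(a)\|^2\le C\big(\lambda^{-1}+e^{-2\lambda}+e^{-4\alpha\lambda}+\rho(a)^{-2}\big)\mathcal E+C_\lambda\|B\varphi\|_2^2 .
\]
Taking $\lambda$ large proves \eqref{obs}.
\end{proof}

\begin{theorem}\label{T:pos}
Let $\alpha>0$, $L(\omega)<\infty$ and $a>T_\alpha(L(\omega))$. Assume \textup{(F1)}, \textup{(F$_\alpha$)} and \textup{(H)}, and let $H\in\mathcal L(\V)$. Then \eqref{P} is approximately controllable on $I$.
\end{theorem}

\begin{proof}
Fix $q_0,\tilde q\in\V$ and $\varepsilon\in(0,1)$. By (P2), there is a solution of $\bar q'=\A\bar q+B\bar u$ with $\bar q(0)=q_0$ and $\|\bar q(a)-\tilde q\|\le\varepsilon$. Put
\[
\mathfrak R=1+C_\F\|H\|\Big(\sqrt a\,\big(1+\sup_I\|\bar q\|\big)+1\Big),\qquad \kappa=\frac{\varepsilon}{\mathfrak R+N_h}.
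\]
Take $\rho$ and $C_\kappa$ from Proposition \ref{P:obs}, and set $\varrho(t)=\rho(a-t)$.

\step{I}{Correction of a given source.}
We construct a bounded linear map $(z,f)\mapsto u$ from $\V\times\Lp^2(I,\V)$ to $\Lp^2(I,\V)$ such that the solution $x=x[z,f]$ of $x'=\A x+f+Bu$, $x(0)=z$, satisfies
\begin{equation}\label{corr}
\|x/\varrho\|_2^2+\|x(a)\|^2\le\kappa^2\big(\|f/g(\varrho)\|_2^2+\|z\|^2\big).
\end{equation}
For $(\varphi_a,\psi)\in\V\times\Lp^2(I,\V)$, let $\varphi$ solve $-\varphi'=\A\varphi+\psi$ with $\varphi(a)=\varphi_a$. Give the space of these pairs the equivalent Hilbert norm whose square is
\[
\kappa^2\big(\|\varphi_a\|^2+\|\varrho\psi\|_2^2\big)+C_\kappa\|B\varphi\|_2^2 .
\]
By \eqref{obs} with time reversed, the functional $(\varphi_a,\psi)\mapsto(z,\varphi(0))+\int_I(f,\varphi)$ has squared norm at most $\|z\|^2+\|f/g(\varrho)\|_2^2$. Let $(\hat\varphi_a,\hat\psi)$ be its Riesz representative, let $\hat\varphi$ be the corresponding solution, and set $u=-C_\kappa B\hat\varphi$. For all $(\varphi_a,\psi)$,
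\begin{align*}
(x(a),\varphi_a)+\int_I(x,\psi)&=(z,\varphi(0))+\int_I(f,\varphi)+\int_I(u,B\varphi)\\
&=\kappa^2(\hat\varphi_a,\varphi_a)+\kappa^2\int_I\varrho^2(\hat\psi,\psi).
\end{align*}
Thus $x(a)=\kappa^2\hat\varphi_a$ and $x=\kappa^2\varrho^2\hat\psi$. The bound on the norm of the representative gives \eqref{corr}.

\step{II}{An invariant set.}
Let $\mathcal Q=\{f\in\Lp^2(I,\V):\|f/g(\varrho)\|_2\le\mathfrak R\}$. With the weak topology, this convex set is compact and metrizable. For $\|z\|\le N_h$ and $f\in\mathcal Q$, put $q[z,f]=\bar q+x[z,f]$. By \eqref{corr},
\begin{equation}\label{small}
\|x[z,f]/\varrho\|_2\le1,\qquad \|q[z,f](a)-\tilde q\|\le2\varepsilon .
\end{equation}
If $f_1\in HS_{\partial\F}(q[z,f])$, then (F$_\alpha$) and \eqref{g} give
\[
\frac{\|f_1(t)\|}{g(\varrho(t))}\le C_\F\|H\|\Big(1+\|\bar q(t)\|+\frac{\|x[z,f](t)\|}{\varrho(t)}\Big).
\]
Hence $f_1\in\mathcal Q$.

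\step{III}{The fixed point.}
The trajectories $q[z,f]$ of STEP-II form a bounded subset of $\Cn(I,\V)$. Let $\mathcal Z$ be the closed convex hull of its image under $h$. By (H), $\mathcal Z$ is compact and lies in $\{\|z\|\le N_h\}$. The multimap
\[
\Upsilon(z,f)=h(q[z,f])\times HS_{\partial\F}(q[z,f])
\]
sends $\mathcal Z\times\mathcal Q$ into itself and has nonempty convex values.

The control in STEP-I is a bounded linear function of $(z,f)$, and the Duhamel operator is compact. Hence $(z,f)\mapsto q[z,f]$ is continuous from $\mathcal Z\times\mathcal Q$ to $\Cn(I,\V)$. The selections of $\partial\F$ along these trajectories are bounded in $\Lp^2(I,\V)$, so every sequence of them has a weakly convergent subsequence. The closedness properties of $h$ and $S_{\partial\F}$ now show that $\Upsilon$ has a closed graph.

By Glicksberg's theorem, $\Upsilon$ has a fixed point $(z,f)$. Then $q[z,f]$ is a mild solution of \eqref{P} with control $\bar u+u$, and \eqref{small} completes the proof.
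\end{proof}

\section{Loss of Controllability Below the Minimal Time}\label{S4}

In this section, $d$ is a number with $0<2d<L(\overline\omega)$.

\subsection{Heat solutions that are small near the control region}
We begin with a distribution whose spectrum is evenly spread and whose singularities stay away from $\overline\omega$ for wave times $|\sigma|\le d$.

\begin{lemma}\label{L:w}
There are $d_1>d$, a relatively open set $\omega'$ with $\overline\omega\subset\omega'\subsetneq\overline\Omega$, and a real distribution $w=\sum w_jv_j$ with compact support in $\Omega$, such that the following hold.
\begin{itemize}
\item[(a)] The wave $\cos(\sigma\Lambda)w$ is smooth near $[-d_1,d_1]\times\overline{\omega'}$.
\item[(b)] For some $R_0,c,C>0$,
\[
\sum_{|\mu_j-\xi|\le1}w_j^2\le C\ \text{ for all }\xi\ge0,\qquad
\sum_{|\mu_j-\xi|\le R_0}w_j^2\ge c\ \text{ for all large }\xi .
\]
\end{itemize}
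\end{lemma}

\begin{proof}
Take a ray that avoids $\overline\omega$ on $[-d_1,d_1]$ for some $d_1>d$. Choose $\omega'$ so that this segment also avoids $\overline{\omega'}$. By the continuity in (P3), the same is true for all nearby initial positions and directions. We may therefore assume that the ray is inside $\Omega$ at time $0$. Choose orthonormal coordinates $s=(s_1,s')$ in which it starts at the origin in the direction of the $s_1$-axis.

Let $w=\delta_0(s_1)\otimes\theta(s')$, where $\theta\ne0$ is real, smooth and supported close to $0$. For $n=1$, take $w=\delta_0$. The wave front set of $w$ consists of points close to the origin, with directions parallel to the $s_1$-axis. Thus (a) follows from (P3).

For (b) we use the standard wave argument for the local Weyl law. Take an even Schwartz function $k\ge0$ with $k\ge1$ on $[-1,1]$, whose Fourier transform is supported in $\{|\sigma|<\operatorname{dist}(\operatorname{supp}w,\partial\Omega)\}$. Put $k_\xi(\mu)=k(\mu-\xi)+k(\mu+\xi)$. By finite speed of propagation, $k_\xi(\Lambda)w$ can be computed with the Laplacian of $\R^n$. Hence
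\[
\sum_jk_\xi(\mu_j)^2w_j^2=(2\pi)^{-n}\int_{\R^n}k_\xi(|\zeta|)^2|\hat\theta(\zeta')|^2\,d\zeta .
\]
The integral of $k_\xi(|\zeta|)^2$ in $\zeta_1$ is at most $C\jb{\zeta'}$, because $0\le|\zeta|-|\zeta_1|\le|\zeta'|$. For fixed $\zeta'$, it tends to $2\int k^2$ as $\xi\to\infty$. The sum is therefore bounded in $\xi$ and has a positive limit. Boundedness gives the first estimate in (b). That estimate shows that the terms with $|\mu_j-\xi|>R_0$ contribute at most $C/R_0$ to the sum. Taking $R_0$ large gives the second estimate.
\end{proof}

Since $\|f(\Lambda)w\|_{H^1(\Omega)}^2=\sum(1+\mu_j^2)|f(\mu_j)|^2w_j^2$, part (b) implies that, for $\xi\ge1$,
\begin{equation}\label{mult}
\|f(\Lambda)w\|_{H^1(\Omega)}\le C\xi\,\sup_{\mu\ge0}\jb{\mu-\xi}^2|f(\mu)| .
\end{equation}

\begin{proposition}\label{P:beam}
Let $\alpha_1>0$ and $a<T_{\alpha_1}(2d)$. There is $\eta\in\Cn(I,\V)$ with $\|\eta(\tau)\|\le1$ and the following property. For every large integer $\lambda$, there is a nonzero solution $\varphi_\lambda$ of $\varphi'=\A\varphi$, involving finitely many $v_j$, such that for all $\tau\in I$,
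\begin{align}
\|\varphi_\lambda(\tau)\|_{H^1(\omega')}&\le e^{-2\alpha_1\lambda}\,(\eta(\tau),\varphi_\lambda(\tau)),\label{b1}\\
(\eta(\tau),\varphi_\lambda(\tau))&\ge\exp(-Ce^{2\lambda})\,\|\varphi_\lambda(0)\| .\label{b2}
\end{align}
If $a<\widetilde T_{\alpha_1}(2d)$, then $\eta$ can be taken constant.
\end{proposition}

\begin{proof}
For the first assertion, take $\nu=1$. For the second, take $\nu>3/2$ close to $3/2$. In either case, we can choose $\alpha_2>\alpha_1$ such that
\[
a<\frac{d^2}{4\nu}\log\Big(1+\frac\nu{2\alpha_2}\Big).
\]
All estimates below are uniform in $\tau\in I$.

\step{I}{Definition of the solutions.}
The function
\[
m(\tau)=\Big(1+\frac{2\alpha_2}\nu\Big)e^{-4\nu\tau/d^2}-\frac{2\alpha_2}\nu
\]
decreases from $m(0)=1$ to $m(a)>0$. Its inverse is
\[
\mathcal T(z)=\frac{d^2}{4\nu}\log\frac{\nu+2\alpha_2}{\nu z+2\alpha_2}.
\]
This function is holomorphic near $\{\operatorname{Re}z\ge0\}$, and $\mathcal T'$ and $\mathcal T''$ are bounded on that half-plane. For $\operatorname{Re}\mu\ge1$, set
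\[
\Phi_\tau(\mu)=\int_1^\mu2z\,\mathcal T\Big(\frac{\log z}\lambda\Big)dz-\tau\mu^2,
\qquad\text{and let}\qquad
\varphi_\lambda(\tau)=\sum_{1\le\mu_j\le2e^\lambda}e^{\Phi_\tau(\mu_j)}w_jv_j .
\]
Then $\varphi_\lambda'=\A\varphi_\lambda$. For fixed $\tau$, put $\xi=e^{\lambda m(\tau)}$ and $b=-\lambda m'(\tau)/4$. Since $bd^2=\lambda(\nu m+2\alpha_2)$, we have
\begin{equation}\label{xib}
e^{m(a)\lambda}\le\xi\le e^\lambda,\qquad 2\alpha_2\lambda\le bd^2\le(\nu+2\alpha_2)\lambda,\qquad e^{-bd^2}=\xi^{-\nu}e^{-2\alpha_2\lambda}.
\end{equation}
The derivative $\Phi_\tau'(\mu)=2\mu\big(\mathcal T(\lambda^{-1}\log\mu)-\tau\big)$ is positive on $[1,\xi)$ and negative on $(\xi,\infty)$. Thus
\[
\varphi_\lambda(\tau)=e^{\Phi_\tau(\xi)}M(\Lambda)w,\qquad
M(\mu)=\mathbf 1_{[1,2e^\lambda]}(\mu)\,e^{\Phi_\tau(\mu)-\Phi_\tau(\xi)}\in[0,1].
\]

\step{II}{Gaussian approximation of $M$.}
We compute
\[
\Phi_\tau''(\xi)=\frac2{\lambda m'(\tau)}=-\frac1{2b},\qquad
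\Phi_\tau'''(\mu)=\frac2\mu\Big(\frac{\mathcal T'}\lambda+\frac{\mathcal T''}{\lambda^2}\Big)\Big(\frac{\log\mu}\lambda\Big).
\]
So $|\Phi_\tau'''|\le C/\xi$ on the complex disc $|\mu-\xi|\le\xi/2$. Let $r=\xi^{1/3}$. On $|z|\le2r$, the holomorphic function
\[
G(z)=\exp\Big(\Phi_\tau(\xi+z)-\Phi_\tau(\xi)+\frac{z^2}{4b}\Big)
\]
therefore satisfies $c\le|G|\le C$. In particular,
\begin{equation}\label{lower}
M\ge c\quad\text{on }[\xi-R_0,\xi+R_0].
\end{equation}
Fix an integer $J$ with $Jm(a)/3>\nu+2\alpha_2$. Let $Q$ be the Taylor polynomial of $G$ at $0$ of degree $J-1$. By Cauchy's estimates, its coefficients are bounded, and $|G(z)-Q(z)|\le C(|z|/r)^J$ for $|z|\le r$. Put $k(z)=Q(z)e^{-z^2/(4b)}$. We claim that, for large $\lambda$,
\begin{equation}\label{approx}
\jb{\mu-\xi}^2\,\big|M(\mu)-k(\mu-\xi)-k(-\mu-\xi)\big|\le e^{-bd^2}\qquad(\mu\ge0).
\end{equation}
Write $z=\mu-\xi$. If $|z|\le r$, then
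\[
\jb z^2|M(\mu)-k(z)|\le Cb^{J/2+1}r^{-J}.
\]
If $|z|>r$, then the monotonicity of $\Phi_\tau$ on each side of $\xi$ and the formula for $k$ give
\[
\jb z^2M(\mu)\le Ce^{2\lambda}e^{-r^2/(4b)},\qquad \jb z^2|k(z)|\le Cb^{J/2+1}e^{-r^2/(8b)}.
\]
The last bound also holds for $\jb z^2|k(-\mu-\xi)|$ for every $\mu\ge0$, because $\mu+\xi\ge\max\{r,|z|\}$. By \eqref{xib} and the choice of $J$, all these bounds are $o(e^{-bd^2})$. This proves \eqref{approx}.

\step{III}{Smallness on $\omega'$.}
We have $k(z)=\int\check k(\sigma)e^{i\sigma z}d\sigma$, where $\check k=Q(i\partial_\sigma)\big(\sqrt{b/\pi}\,e^{-b\sigma^2}\big)$. Each derivative of $\check k$ is bounded by $\lambda^C\jb\sigma^Ce^{-b\sigma^2}$, with $C$ depending on its order. Moreover,
\[
k(\mu-\xi)+k(-\mu-\xi)=2\int_\R\check k(\sigma)e^{-i\sigma\xi}\cos(\sigma\mu)\,d\sigma .
\]
Take $\zeta\in\Cn_c^\infty(-d_1,d_1)$ equal to $1$ on $[-d,d]$. Split the right-hand side as $f_1(\mu)+f_2(\mu)$ according to $\check k=\zeta\check k+(1-\zeta)\check k$.

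In $f_1(\Lambda)w$ we can integrate by parts in $\sigma$ any number $l$ of times on $\omega'$, by Lemma \ref{L:w}(a). This gives $\|f_1(\Lambda)w\|_{H^1(\omega')}\le\lambda^{C_l}\xi^{-l}$. For a fixed large $l$, this is at most $e^{-bd^2}$, by \eqref{xib}.

In $f_2$, the integrand is supported in $|\sigma|\ge d$. We write the cosine as a sum of two exponentials and use the trivial bound together with two integrations by parts. This gives
\[
|f_2(\mu)|\le\lambda^Ce^{-bd^2}\jb{\mu-\xi}^{-2}\qquad(\mu\ge0).
\]
Now apply \eqref{mult} to $f_2$ and to the error in \eqref{approx}. By \eqref{xib},
\begin{equation}\label{hidden}
\|M(\Lambda)w\|_{H^1(\omega')}\le\lambda^C\xi e^{-bd^2}=\lambda^C\xi^{1-\nu}e^{-2\alpha_2\lambda}.
\end{equation}

\step{IV}{A common direction.}
Lemma \ref{L:w}(b) and \eqref{lower} give $c\le\|M(\Lambda)w\|\le Ce^{\lambda/2}$. If $\nu=1$, take a large integer $\lambda_0$ and set
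\[
\eta(\tau)=\sum_{\lambda\ge\lambda_0}\lambda^{-2}\frac{\varphi_\lambda(\tau)}{\|\varphi_\lambda(\tau)\|}.
\]
The series converges uniformly, and $\|\eta\|\le1$. The $j$th coefficient of each $\varphi_\lambda(\tau)$ is a nonnegative multiple of $w_j$. Thus all inner products $(\varphi_\lambda(\tau),\varphi_{\lambda'}(\tau))$ are nonnegative, and $(\eta,\varphi_\lambda)\ge\lambda^{-2}\|\varphi_\lambda\|$.

If $\nu>3/2$, then $\Lambda^{1-\nu}w\in\V$ by Lemma \ref{L:w}(b), and we let $\eta$ be its normalization. In this case $(\eta,M(\Lambda)w)=c\sum\mu_j^{1-\nu}M(\mu_j)w_j^2$, which we bound below using \eqref{lower}.

In both cases,
\[
(\eta(\tau),M(\Lambda)w)\ge c\lambda^{-2}\xi^{1-\nu}.
\]
Together with \eqref{hidden} and $\alpha_2>\alpha_1$, this proves \eqref{b1}. It also gives $(\eta,\varphi_\lambda)\ge e^{-C\lambda}\|\varphi_\lambda\|$. Since $\|\varphi_\lambda(\tau)\|\ge\exp(-4ae^{2\lambda})\|\varphi_\lambda(0)\|$, we obtain \eqref{b2}.
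\end{proof}

\subsection{A potential with a nowhere dense reachable set}
We first record a form of parabolic smoothing away from the control region.

\begin{lemma}\label{L:comp}
Let $\chi\in\Cn^\infty(\overline\Omega)$ vanish on $\omega$, let $K=\operatorname{supp}\chi$, and let $\eta\in\Cn(I,\V)$. Consider a family of solutions of $y'=\A y+Bu+\gamma(t)\eta(t)$, with $u\in\Lp^2(I,\V)$ and $\gamma\in\Cn(I,\R)$. If
\[
\|y(0)\|+\|\gamma\|_{\Lp^1(I)}+\sup_I\|y(t)\|_{\Lp^2(K)}
\]
is bounded on the family, then the functions $\chi y(a)$ form a relatively compact subset of $\V$.
\end{lemma}

\begin{proof}
Since $\chi B=0$, we have
\[
\chi y(a)=\Rs(a)\chi y(0)+\int_I\gamma(t)\Rs(a-t)\chi\eta(t)\,dt+\int_I\Rs(a-t)\big(y\Delta\chi-2\operatorname{div}(y\nabla\chi)\big)\,dt .
\]
The operator $\Rs(a)$ is compact. The second term lies in a fixed multiple of the closed convex hull of the compact set $\{\pm\Rs(a-t)\chi\eta(t):t\in I\}$. In the third term, the source is bounded in $\Lp^\infty(I,H^{-1}(\Omega))$. Since $\|\Lambda^{3/2}\Rs(t)\|\le Ct^{-3/4}$, this term is bounded in the domain of $\Lambda^{1/2}$, which embeds compactly in $\V$.
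\end{proof}

\begin{theorem}\label{T:neg}
Let $\alpha>0$, $0<a<T_\alpha(L(\overline\omega))$ and $C_\F>0$, and let $H$ be the identity. There is a continuous potential $\F:I\times\V\to\R$ with the following properties.
\begin{itemize}
\item[(a)] The function $\F(t,\cdot)$ is smooth, its gradient is globally Lipschitz uniformly in $t$, and \textup{(F$_\alpha$)} holds with the constant $C_\F$.
\item[(b)] For every $q_0\in\V$ and every $h$ satisfying \textup{(H)}, the set $\mathcal K_a(q_0)$ is nowhere dense in $\V$.
\end{itemize}
If $a<\widetilde T_\alpha(L(\overline\omega))$, then $\F$ can be taken independent of $t$.
\end{theorem}

\begin{proof}
Choose $d$ with $2d<L(\overline\omega)$ and $\alpha_1>\alpha$ such that $a<T_{\alpha_1}(2d)$. For the last assertion, choose them so that $a<\widetilde T_{\alpha_1}(2d)$. Take $\eta$ and $\varphi_\lambda$ from Proposition \ref{P:beam}, and write $\tilde\eta(t)=\eta(a-t)$.

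\step{I}{The potential.}
For a small $\epsilon\in(0,1]$, define
\[
\F(t,x)=\epsilon\,(\tilde\eta(t),x)\,g(\jb x).
\]
Then
\[
\nabla\F(t,x)=\epsilon g(\jb x)\tilde\eta(t)+\mathfrak c(t,x)\,x,\qquad
\mathfrak c(t,x)=\epsilon\,g'(\jb x)\frac{(\tilde\eta(t),x)}{\jb x}.
\]
The bounds on $g'$ and $g''$ show that $|\mathfrak c|\le1$, that $\|\nabla\F\|\le2\epsilon g(\jb x)\le C\epsilon g(\|x\|)$, and that the Hessian is bounded. Fixing $\epsilon$ small gives (a).

Let $q$ be a mild solution for an arbitrary control $u$. In the rest of the proof, constants do not depend on $q$ or $u$. Put
\[
E(t)=\exp\Big(-\int_0^t\mathfrak c(\tau,q(\tau))\,d\tau\Big),\qquad y=Eq,\qquad \gamma=\epsilon Eg(\jb q),\qquad \Gamma=\int_I\gamma .
\]
Then $e^{-a}\le E\le e^a$. Using \eqref{g}, we find
\begin{equation}\label{y}
y'=\A y+B(Eu)+\gamma\tilde\eta,\qquad \|y\|^{1/2}\le Cg(\|y\|)\le C\gamma .
\end{equation}

Choose $\chi\in\Cn^\infty(\overline\Omega,[0,1])$ equal to $0$ near $\overline\omega$ and to $1$ near $\overline\Omega\setminus\omega'$. Put $K=\operatorname{supp}\chi$.

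\step{II}{A polynomial bound away from $\omega$.}
Choose $\chi_1\in\Cn^\infty(\overline\Omega,[0,1])$ equal to $0$ on $\omega$ and to $1$ on $K$. Let $Y(t)=\|\chi_1^4y(t)\|$. The usual localized energy identity and H\"older's inequality give
\[
\tfrac12(Y^2)'=-\|\nabla(\chi_1^4y)\|^2+\|y\nabla\chi_1^4\|^2+\gamma\,(\chi_1^4\tilde\eta,\chi_1^4y)
\le CY^{3/2}\|y\|^{1/2}+\gamma Y .
\]
By \eqref{y}, the maximum $Y_*$ of $Y$ satisfies $Y_*^2\le\|y(0)\|^2+C\Gamma(Y_*^{3/2}+Y_*)$. Hence
\begin{equation}\label{poly}
\sup_I\|y(t)\|_{\Lp^2(K)}\le C\big(\|y(0)\|+\Gamma+\Gamma^2\big).
\end{equation}

\step{III}{The end points bound $\Gamma$.}
We show that
\begin{equation}\label{apriori}
\Gamma\le C\big(1+\|y(0)\|+\|y(a)\|\big)^2 .
\end{equation}
We may assume that $\Gamma$ exceeds both $\|y(0)\|$ and a large constant. Apply the inequality $r\le g(r)\log^\alpha(r+e^{1+\alpha})$ with $r=\|y(t)\|_{\Lp^2(K)}$. By \eqref{y} and \eqref{poly},
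\begin{equation}\label{loc}
\|y(t)\|_{\Lp^2(K)}\le C\gamma(t)\log^\alpha\Gamma,\qquad t\in I .
\end{equation}
Fix $\theta\in(\alpha/\alpha_1,1)$, and take $\lambda=\lfloor\frac\theta2\log\log\Gamma\rfloor$. Then $e^{2\lambda}$ is comparable to $\log^\theta\Gamma$. Let $p(t)=\varphi_\lambda(a-t)$, so that $p'+\A p=0$. Since $B\chi=0$,
\[
\frac d{dt}(y,\chi p)=\gamma\,(\tilde\eta,p)-\gamma\,(\tilde\eta,(1-\chi)p)+\big(y,\,2\nabla\chi\cdot\nabla p+p\Delta\chi\big).
\]
The function $1-\chi$ is supported in $\omega'$, and the derivatives of $\chi$ are supported in $K\cap\omega'$. Thus \eqref{b1} and \eqref{loc} give
\[
\frac d{dt}(y,\chi p)\ge\gamma\,(\tilde\eta,p)\big(1-Ce^{-2\alpha_1\lambda}\log^\alpha\Gamma\big).
\]
Since $\theta\alpha_1>\alpha$, the last factor is at least $1/2$ for large $\Gamma$. We integrate over $I$ and use \eqref{b2}, together with $\|p(0)\|\le\|p(a)\|=\|\varphi_\lambda(0)\|$. Since $\theta<1$, we obtain, for large $\Gamma$,
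\[
\|y(a)\|+\|y(0)\|\ge\tfrac12\,\Gamma\exp(-C\log^\theta\Gamma)\ge\Gamma^{1/2}.
\]
This proves \eqref{apriori}.

\step{IV}{The reachable set is nowhere dense.}
Suppose that the closure of $\mathcal K_a(q_0)$ contains an open ball $\mathcal O$. Consider all solutions with $q(a)\in\mathcal O$. Their initial values are bounded, by (H). By \eqref{apriori} and \eqref{poly}, Lemma \ref{L:comp} applies to the corresponding functions $y$. Hence the functions $\chi q(a)=\chi y(a)/E(a)$ form a relatively compact set.

These values $q(a)$ are dense in $\mathcal O$, so $\chi\mathcal O$ is relatively compact. This is impossible, because $\chi=1$ on a nonempty open set.
\end{proof}

\section{Applications}\label{S5}

We first return to condition (R).

\begin{corollary}\label{C:R}
Let $a>0$, and let $\Omega$ and $\omega$ be as in Section 1.
\begin{itemize}
\item[(a)] Condition \textup{(R)} fails for $B=\mathbf 1_\omega$.
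\item[(b)] There is a smooth time-independent potential, with a sublinear and globally Lipschitz gradient, such that $q'=\A q+\nabla\F(q)+Bu$ is not approximately controllable on $I$. Thus \textup{(R)} cannot be removed from \cite[Theorem 4.7]{JAM}.
\item[(c)] Suppose that $L(\omega)<\infty$ and that \textup{(F1)} and \textup{(H)} hold. If $\|\partial\F(t,x)\|\le C(1+\|x\|)^\theta$ for some $\theta<1$, then \eqref{P} is approximately controllable on $I$.
\end{itemize}
\end{corollary}

\begin{proof}
By (P2), $R(a)$ is injective and has dense range. For $x\in\operatorname{Im}R(a)$, the function $y(t)=R(t)R(a)^{-1}x$ is a controlled trajectory from $0$ to $x$. If (R) held, these trajectories would be bounded for $\|x\|\le1$. By Lemma \ref{L:comp} with $\gamma=0$, multiplication by the cutoff $\chi$ of the preceding proof would be a compact operator. This contradiction proves (a).

Since $\widetilde T_\alpha(L(\overline\omega))\to\infty$ as $\alpha\to0$, part (b) follows from Theorem \ref{T:neg}. In (c), hypothesis (F$_\alpha$) holds for every $\alpha$. Since $T_\alpha(L(\omega))\to0$ as $\alpha\to\infty$, Theorem \ref{T:pos} applies.
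\end{proof}

\begin{ex}
Let $\Omega=(0,\pi)$. This is the heat equation of \cite[Example 5.2]{JAM} in $\Lp^2$, with the diagonal control operator replaced by $\mathbf 1_\omega$. A ray avoiding $\omega$ crosses an interior component of $[0,\pi]\setminus\omega$ at most once. It crosses a component containing an end point at most twice. Hence $L(\omega)=L(\overline\omega)=2\max_s\operatorname{dist}(s,\omega)$. For $\omega=(l_1,l_2)$, the minimal time for the class (F$_\alpha$) is
\[
\frac{\max\{l_1,\pi-l_2\}^2}4\,\log\Big(1+\frac1{2\alpha}\Big).
\]
\end{ex}

\begin{ex}
Let $\Omega$ be the unit ball of $\R^n$, $n\ge2$, and let $0<r<1$. If $\omega=\{r<|s|\le1\}$, then $L(\omega)=L(\overline\omega)=2r$, and the minimal time is $\frac{r^2}4\log(1+\frac1{2\alpha})$.

If instead $\omega=\{|s|<r\}$, then a regular polygon with many sides, inscribed in a great circle, is a closed ray avoiding $\overline\omega$. Thus $L(\overline\omega)=\infty$. For every $\alpha$ and every $a$, some time-independent potential in the class (F$_\alpha$) destroys approximate controllability, however close $r$ is to $1$.
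\end{ex}

\begin{ex}
For any $\omega$, let $\omega_r=\{s\in\overline\Omega:\operatorname{dist}(s,\omega)<r\}$, where $r>0$ is such that $\overline{\omega_r}\ne\overline\Omega$. For $r<r'$ we have $L(\omega_{r'})\le L(\overline{\omega_r})\le L(\omega_r)$. A monotone function has at most countably many jumps. Hence $L(\overline{\omega_r})=L(\omega_r)$ for all but countably many $r$, and for these $r$ the minimal time is exactly $T_\alpha(L(\omega_r))$.
\end{ex}

\section{Conclusion and Future Work}\label{S6}

When $L(\omega)=L(\overline\omega)$, the heat equation tolerates all perturbations of the class (F$_\alpha$) in some finite time if and only if the geometric control condition holds. The infimum of such times is $T_\alpha(L(\omega))$.

We have not decided the critical case $a=T_\alpha(L(\omega))$, nor the exact time when grazing rays make $L(\overline\omega)$ smaller than $L(\omega)$. For time-independent potentials, we have only located the minimal time between $\widetilde T_\alpha(L(\overline\omega))$ and $T_\alpha(L(\omega))$. Our proofs use the spectral theorem and do not cover the $\Lp^p$ state spaces or the memory terms allowed in \cite{JAM}. It would be interesting to know whether either of these changes the formula.

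\end{document}
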